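\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Hoeffding-Type Inequalities for Log-Concave Designs,\\
with Applications to Model-Free Feature Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free screening examines arbitrary bounded functions of each predictor, so its
behavior depends on how sums of such functions fluctuate. We prove Hoeffding-type
inequalities for these sums when the predictors are coordinates, or groups of a fixed
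number of coordinates, of a log-concave vector. The functions need only be measurable
with values in $[0,1]$. Let $\lambda$ be the largest eigenvalue of the covariance matrix
after each group is standardized. A sum of $m$ terms deviates from its mean by
$t\sqrt{\lambda m}$ with probability at most $2e^{-ct}$, and this exponential tail cannot
be improved. For strongly log-concave vectors the tail is Gaussian up to a logarithm of
the deviation. The constants depend only on the group size. Both bounds follow from a
transport inequality that limits how many marginals a change of measure can move in total
variation. As a consequence, for any response, at most $C\lambda(I+I^2)/\delta^2$
predictors have total variation dependence $\delta$ or more with it, where $I$ is the
mutual information between the response and all the predictors. The term $I^2$ is
necessary. This controls the size of kernel canonical correlation screening for all
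bounded kernels, even when they differ from predictor to predictor.
\end{abstract}

\section{Introduction}

In genomic studies the number of predictors $p$ often far exceeds the sample size $n$, and
analysis begins by discarding predictors that show little marginal dependence with the
response. Fan and Lv (2008) ranked predictors by Pearson correlation. Later procedures use
marginal splines (Fan, Feng and Song, 2011), distance correlation (Li, Zhong and Zhu,
2012), or a supremum of kernel covariances (Balasubramanian, Sriperumbudur and Lebanon,
2013). Liu, Lee and Zhao (2016) proposed KCCA-SIS, which uses kernel canonical correlation
and allows grouped predictors and general responses.

A screen is useful only if it returns few predictors. For Pearson correlation this is
governed by the largest eigenvalue of the correlation matrix. For KCCA-SIS, Theorem 2.4 of
Liu et al.\ (2016) uses instead the largest eigenvalue of the covariance operator of an
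additive kernel. That quantity is the largest variance of a sum $\sum_r f_r(X_r)$ over a
ball of functions, and it changes with the kernels. Behind it lies a basic question:
\emph{when do ordinary correlations force sums of arbitrary bounded functions of the
predictors to concentrate as in the inequality of Hoeffding (1963)?}

For Gaussian vectors the answer is known. The nonlinear and linear extreme eigenvalues
coincide (Guo and Zhang, 2022), and tail bounds follow from subadditivity of entropy
(Carlen and Cordero-Erausquin, 2009). For log-concave vectors, the recent proof of the
Kannan--Lov\'asz--Simonovits (KLS) conjecture (Bizeul, Klartag and Lehec, 2026) gives
exponential concentration of \emph{Lipschitz} functions. It does not cover indicators, and
the bounds it gives deteriorate as a bandwidth shrinks. By smoothing indicators, Bobkov and
G\"otze (2010) obtained the rate $p^{-1/3}$ for the empirical distribution function of the
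coordinates under a logarithmic Sobolev inequality. Other results need more structure:
conditions on the conditional densities along the axes (Klartag, 2014), a bounded condition
number (Ascolani, Lavenant and Zanella, 2024), or an unconditional law and functions of a
special form (Bednorz, Martynek and Meller, 2026).

In this paper we answer the question for all log-concave vectors and all measurable
functions with a common bounded range, each depending on a group of fixed size. The sums
fluctuate on the scale of the independent case, multiplied by $\sqrt\lambda$, and their
tails are exponential. Under Talagrand's transport inequality, and in particular under
strong log-concavity, the tails are Gaussian up to a logarithm, which we have not been able
to remove. For example, the empirical distribution function of the coordinates of an
isotropic log-concave vector has error of order $p^{-1/2}$ at each point. No inequality for
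Lipschitz functions implies these results by itself (Example 3). The tail bounds also give
more than a variance bound would. They limit the number of predictors that depend on the
response in total variation, and so they apply at once to every screen built from bounded
kernels.

The proof has three steps. We first pass to subsets of predictors in which each coordinate
keeps a macroscopic range of variation given all the others. This is a nonlinear form of
restricted invertibility (Bourgain and Tzafriri, 1987), obtained from the Kadison--Singer
and slicing theorems. We then compare marginals along the coordinate fibers of one optimal
transport map. Finally, a Hardy-type inequality controls the fibers that are unusually
short. The bound on the derivative of the map by entropy is due to Cordero-Erausquin
(2017), and the pairing of such a bound with a trace inequality goes back to Figalli, Maggi
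and Pratelli (2010).

Section 2 states the results. Section 3 gives examples showing which of their features are
necessary, and Section 4 discusses what remains open. The proofs are in the Appendix.

\section{Independence screening under log-concave designs}

\subsection{Some Preliminaries}

We write $\|\nu-\mu\|_{\TV}=\sup_A|\nu(A)-\mu(A)|$. The quadratic Wasserstein distance is
$W_2$, relative entropy is $\KL$, and differential entropy is $h$. Log-concave laws may be
supported on a proper affine subspace. The letters $C,c$ denote positive universal
constants, and $C_d,c_d$ denote positive constants depending only on $d$. Their values may
change between occurrences.

The predictors $X=(X_1,\dots,X_p)$ and the response $Y$ take values in standard Borel
spaces. Define
\[
\beta_r=\|\P_{X_rY}-\P_{X_r}\otimes\P_Y\|_{\TV},\qquad
I=\KL(\P_{XY}\,\|\,\P_X\otimes\P_Y).
\]
If $Y$ takes $k$ values, then $I\le\log k$. If $Y=g(X)+N(0,v)$ with independent noise,
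then $I\le\frac12\log(1+\Var g(X)/v)$.

\subsection{The Ranking and Screening Procedure}

Let $\mathcal H_r$ and $\mathcal H_Y$ be separable reproducing kernel Hilbert spaces with
measurable kernels $k_r$ and $k_y$. For $\epsilon>0$, the regularized kernel canonical
correlation (Fukumizu, Bach and Gretton, 2007) is
\begin{equation}\label{eq:rho}
\rho_r=\sup_{f\in\mathcal H_r,\ g\in\mathcal H_Y}
\frac{\Cov(f(X_r),g(Y))}
{\{\Var f(X_r)+\epsilon\|f\|^2\}^{1/2}\{\Var g(Y)+\epsilon\|g\|^2\}^{1/2}},
\end{equation}
where $f,g\ne0$. Let $\hat\rho_r$ be the same quantity under the empirical law of $n$
independent observations. Given $0<\delta\le1$, KCCA-SIS estimates the set $\mathcal M$ of
active predictors by $\hat{\mathcal M}=\{r:\hat\rho_r\ge\delta\}$.

\subsection{Theoretical Guarantees}

We use the following conditions. The first two correspond to those of Liu et al.\ (2016)
and are needed only in Theorem \ref{thm:kcca}.
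\begin{enumerate}
\item[(C1)] Bounded kernels: $k_r(x,x)\le B$ and $k_y(y,y)\le B$ for all $r,x,y$.
\item[(C2)] Signal strength: $\rho_r\ge2\delta$ for all $r\in\mathcal M$.
\item[(C3)] Log-concave design: there is a vector $Z=(Z_1,\dots,Z_p)$ with log-concave law
$\mu$, where $Z_r\in\R^d$ and $\Cov(Z_r)=\Id$. Given $Z$, the $X_r$ are independent and
the law of $X_r$ depends only on $Z_r$. We put $\lambda=\lambda_{\max}(\Cov Z)\ge1$.
\item[(C4)] Transport inequality: $W_2^2(\mu,\nu)\le2\sigma^2\KL(\nu\|\mu)$ for all
probability measures $\nu$.
\end{enumerate}
Condition (C3) includes $X=Z$, arbitrary transformations of each group, and noisy readouts
such as Poisson counts. Groups may overlap: if they are sets of $d$ coordinates of an
isotropic log-concave vector, and no coordinate is used more than $k$ times, then
$\lambda\le k$. Condition (C4) implies $\lambda\le\sigma^2$. It holds if $\mu$ has density
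$e^{-V}$ with $V(x)-|x|^2/(2\sigma^2)$ convex, and more generally under a logarithmic
Sobolev inequality (Otto and Villani, 2000). A recent preprint (OpenAI, 2026), which we do
not use, derives the latter for all log-concave laws with sub-Gaussian linear forms.

Our first result limits the number of marginals that a change of measure can move. We write
$\mu_r$ and $\nu_r$ for the marginals on the $r$th group.

\begin{thm}\label{thm:count}
Let $\mu$ be as in (C3), and let $\nu$ be a probability measure with $\nu\le e^D\mu$ for
some $D\ge1$. For $0<\delta\le1$, let
$N(\delta)=\#\{r:\|\nu_r-\mu_r\|_{\TV}\ge\delta\}$. Then
\begin{align}
\delta^2N(\delta)&\le C_d\,\lambda D^2,\label{eq:count1}\\
\delta^2N(\delta)&\le C_d\left\{\lambda D+W_2^2(\mu,\nu)
\log\big(e\min\{D,1/\delta\}\big)\right\}.\label{eq:count2}
\end{align}
\end{thm}

Taking $\nu$ to be $\mu$ conditioned on a large deviation gives the Hoeffding-type
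inequalities.

\begin{thm}\label{thm:hoeff}
Suppose (C3) holds. Let $J$ be a set of $m\ge1$ indices, let the $f_r$ be measurable with
values in $[0,1]$, and put $F=m^{-1/2}\sum_{r\in J}\{f_r(X_r)-\E f_r(X_r)\}$. Then for all
$t>0$,
\begin{equation}\label{eq:exp}
\P(|F|\ge t)\le2\exp\big(-c_d\,t/\sqrt\lambda\big).
\end{equation}
If (C4) also holds, then
\begin{equation}\label{eq:gauss}
\P(|F|\ge t)\le2\exp\left(-\frac{c_d\,t^2}
{\sigma^2\log\big(e+\min\{t/\sigma,\ \sqrt m/t\}\big)}\right).
\end{equation}
\end{thm}

The logarithm in \eqref{eq:gauss} is bounded at both ends of the range. In particular,
under (C3) and (C4), the average of the $m$ terms misses its mean by $a\in(0,1]$ with
probability at most $2\exp\{-c_d\,ma^2/(\sigma^2\log(e/a))\}$.

For independent predictors, Pinsker's inequality and superadditivity of mutual information
give $\#\{r:\beta_r\ge\delta\}\le I/(2\delta^2)$. The next theorem extends this to
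log-concave designs, with no assumption on the response.

\begin{thm}\label{thm:info}
Suppose (C3) holds. For every response $Y$ and every $\delta>0$,
\[
\#\{r:\beta_r\ge\delta\}\le C_d\,\lambda\,(I+I^2)/\delta^2 .
\]
If (C4) also holds, the same count is at most $C_d\,\sigma^2I\log(e+I)/\delta^2$.
\end{thm}

The bound applies to any measure of dependence dominated by a multiple of $\beta_r$. One
such measure is the supremum of $\Cov(f(X_r),g(Y))$ over all $|f|,|g|\le1$, taken
separately for each $r$. For KCCA-SIS we obtain the following.

\begin{thm}\label{thm:kcca}
Suppose (C1) and (C3) hold. With probability at least
$1-12p\exp(-cn\epsilon^2\delta^2/B^2)$,
\[
|\hat{\mathcal M}|\le C_d\,\lambda B^2/(\epsilon\delta)^2 ,
\]
and on the same event (C2) implies $\mathcal M\subseteq\hat{\mathcal M}$. If each predictor
is paired with its own nonrandom response kernel satisfying (C1), the same holds with
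$\lambda$ replaced by $\lambda(I+I^2)$, or, under (C4), by $\sigma^2I\log(e+I)$.
\end{thm}

For fixed $B$ and $d$, a common response kernel, $\epsilon\le1$, and the threshold
$\delta\asymp\epsilon^{-3/2}n^{-\kappa}$ of Liu et al.\ (2016), this gives
$|\hat{\mathcal M}|=O(n^{2\kappa}\lambda)$. Their operator eigenvalue is thus replaced by
the ordinary one of $Z$, whatever the bandwidths.

\section{Examples}

In all three examples $d=1$, the vector $Z$ is $X$ standardized coordinatewise, and the
$G_r$ are independent standard normal variables. The other variables introduced are
independent of each other and of the $G_r$.

\subsection{Example 1: the exponential tail and the term $I^2$ are necessary}

Let $U_1,\dots,U_k$ have density $\frac12e^{-|x|}$. Let $p\ge k$ be a power of two, and let
$(\theta_{ra})$ consist of $k$ columns of a Hadamard matrix of order $p$, divided by
$\sqrt p$. Put $X_r=G_r+\sum_a\theta_{ra}U_a$. Then (C3) holds with $\lambda\le3$.

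First take $k=1$ and $\theta_{r1}=p^{-1/2}$. As $p\to\infty$, the sum
$p^{-1/2}\sum_r\sin X_r$ converges in law to $e^{-1/2}U_1$ plus an independent normal
variable. The limit has an exponential tail, so the exponent in \eqref{eq:exp} cannot grow
faster than linearly in $t$.

For general $k$, let $a^*$ maximize $|U_a|$ and put $Y=(a^*,\operatorname{sign}U_{a^*})$,
so that $I\le\log(2k)$. The variable $g_r(Y)=\operatorname{sign}(\theta_{ra^*}U_{a^*})$ has
mean zero. Averaging over $G_r$ and the signs of the $U_a$ gives
\[
\sqrt p\,\E[g_r(Y)\sin X_r]
=e^{-1/2}\sqrt p\,\E\Big[\sin\frac{|U_{a^*}|}{\sqrt p}
\prod_{a\ne a^*}\cos\frac{U_a}{\sqrt p}\Big]
\longrightarrow e^{-1/2}\sum_{a=1}^k\frac1a .
\]
The harmonic sum is at least $\frac12\log(2k)$. Hence, for large $p$, all $p$ predictors
satisfy $\beta_r\ge\delta:=\log(2k)/(8\sqrt p)$, and their number is
$\log^2(2k)/(64\delta^2)\ge I^2/(64\delta^2)$. Theorem \ref{thm:info} then forces
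$I\asymp\log k$ for large $k$, so its first bound is attained up to a constant. Repeating
each predictor $q$ times multiplies both $\lambda$ and the count by $q$.

\subsection{Example 2: total variation cannot be replaced by relative entropy}

Let $X_r=|G_r|+G_0/\sqrt p$. Conditions (C3) and (C4) hold with $\sigma^2\le6$. Let $\nu$
be the law of $Z$ given $G_0>0$, so that $\nu\le2\mu$. The event $\{X_r<0\}$ has
probability zero under $\nu$ and at least $c/\sqrt p$ under $\mu$. Therefore
$\KL(\nu_r\|\mu_r)\ge c/\sqrt p$ for every $r$, and these entropies sum to at least
$c\sqrt p$. The subadditivity that underlies the Gaussian theory thus fails, even under
strong log-concavity.

\subsection{Example 3: Lipschitz concentration does not suffice}

Let $X_r=E_r+G_0/\sqrt p$, where $E_r$ has density proportional to
$(2+\cos\sqrt p\,x)e^{-x^2/2}$. This density is a bounded perturbation of the normal one.
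So $Z$ satisfies a logarithmic Sobolev inequality, and hence (C4), with a universal
constant. However, $\E[\cos(\sqrt pX_r)\mid G_0]=a_p\cos G_0$ with $a_p\to1/4$. Thus
$p^{-1/2}\sum_r\cos(\sqrt pX_r)$ fluctuates on the scale $\sqrt p$, and both conclusions of
Theorem \ref{thm:hoeff} fail.

\section{Discussion}

We have shown that bounded additive statistics of a log-concave vector concentrate on the
scale set by its ordinary correlations, however rough the summands are. This bounds the
size of a model-free screen without reference to a particular kernel. It does not remove
the marginal signal condition (C2), which is still needed to retain the active predictors.

Three questions remain. We do not know whether the logarithm in \eqref{eq:gauss} is
necessary; it enters through the first inequality of Lemma \ref{lem:hardy}. We have not
optimized the dependence on $d$. Finally, Theorem \ref{thm:count} counts the marginals
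above each level. A bound on the sum of the squared distances would extend Theorem
\ref{thm:hoeff} to summands of unequal ranges, with Hoeffding's normalization.

\appendix
\section{Appendix}

\subsection{Some useful lemmas}

We use four groups of known results.
\begin{enumerate}
\item[(F1)] \emph{The KLS inequality.} If $\mu$ is a log-concave probability density with
covariance matrix $\Sigma$, then every locally Lipschitz $g$ satisfies
$\E|g-\operatorname{med}g|\le C\lambda_{\max}(\Sigma)^{1/2}\,\E|\nabla g|$. This is Theorem
1.1 of Bizeul et al.\ (2026), in its equivalent $L^1$ form (see Milman, 2009). We also use
Borell's lemma: a log-concave variable $\xi$ of mean zero and v}ariance one has
$\E e^{|\xi|/C}\le2$.
\item[(F2)] \emph{Slicing.} A log-concave probability density on $\R^N$ with covariance
matrix $\Sigma$ is at most $C^N(\det\Sigma)^{-1/2}$ (Klartag and Lehec, 2025). Its entropy
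is therefore at least $\frac12\log\det\Sigma-CN$.
\item[(F3)] \emph{Paving.} If the $A_r$ are positive semidefinite, $\sum_rA_r\le\Id$ and
$\tr A_r\le\gamma$, then for each integer $q\ge1$ the indices can be split into $q$ classes
$S$ with $\|\sum_{r\in S}A_r\|\le(q^{-1/2}+\gamma^{1/2})^2$ (Br\"and\'en, 2018). If a square
matrix $M$ has zero diagonal and $\gamma>0$, its indices can be split into a number of
classes depending only on $\gamma$, each with principal submatrix of norm at most
$\gamma\|M\|$ (Marcus, Spielman and Srivastava, 2015).
\item[(F4)] \emph{Optimal transport.} Between two probability densities with finite second
moments, the $W_2$-optimal coupling is unique and is given by the gradient $T$ of a convex
function, the Brenier map. It is stable under $W_2$ convergence (Villani, 2009). If both
densities are smooth and positive on $\R^N$, then $T$ is a smooth diffeomorphism, by
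Caffarelli's theory (see Cordero-Erausquin and Figalli, 2019). If both are at most $2\pi$
for a log-concave probability measure $\pi$, so is the law of $(1-t)x+tT(x)$ for
$0\le t\le1$. This follows from displacement convexity of the $L^q(\pi)$ norms of the
density as $q\to\infty$ (Ambrosio, Gigli and Savar\'e, 2008, Section 9.4).
\end{enumerate}

\begin{lem}\label{lem:select}
Under (C3), every $J\subseteq\{1,\dots,p\}$ contains at most $C_d\lambda$ disjoint sets, of
total size at least $|J|/2$, each of which has the following properties. If $S$ is one of
them, then $\frac12\Id\le\Cov(Z_S)\le\frac32\Id$, and each scalar coordinate of $Z_S$ has
conditional entropy at least $-Cd$ given the other coordinates of $Z_S$.
\end{lem}

\begin{proof}
Let $\Sigma=\Cov Z$, and let $P_r$ be the projection on the $r$th group. The matrices
$A_r=\Sigma^{1/2}P_r\Sigma^{1/2}/\lambda$, $r\in J$, have trace $d/\lambda$ and sum to at
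most $\Id$. Also $\|\sum_{r\in S}A_r\|=\|\Cov(Z_S)\|/\lambda$. By (F3), $J$ splits into
$\lceil\lambda\rceil$ classes with $\|\Cov(Z_S)\|\le(1+\sqrt d)^2\le4d$.

In one such class, $\Cov(Z_S)-\Id$ has norm at most $4d$ and vanishing diagonal blocks. For
$1\le a,b\le d$, the $(a,b)$ entries of its blocks form a matrix indexed by $S$, with zero
diagonal and norm at most $4d$. Pave these $d^2$ matrices with $\gamma=1/(8d^2)$ and take
the common refinement. This splits $J$ into at most $C_d\lambda$ classes with
$\|\Cov(Z_S)-\Id\|\le d\cdot\frac1{2d}=\frac12$.

Fix one of the new classes, and put $h_0=\frac12\log(2\pi e)$. For a subset $S$ of it, let
$\Phi(S)=|S|dh_0-h(Z_S)$. This is nonnegative because all variances equal one, and it is at
most $C_0d|S|$ by (F2). Deleting $r$ from $S$ lowers $\Phi$ by
$dh_0-h(Z_r\mid Z_{S\setminus r})$. Start from the whole class, and delete indices one at a
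time for as long as some deletion lowers $\Phi$ by more than $2C_0d$. At most half of the
class is deleted, and each remaining $r$ has
$h(Z_r\mid Z_{S\setminus r})\ge dh_0-2C_0d$. Any $d-1$ coordinates of $Z_r$ have
conditional entropy at most $(d-1)h_0$. The chain rule now gives the claim for the
remaining coordinate.
\end{proof}

In the next four lemmas $\mu=e^{-V}dx$ is a log-concave probability measure on $\R^N$ with
covariance matrix at most $2\,\Id$, and $\nu\le e^D\mu$ is a probability measure, with
$D\ge1$. The Brenier map from $\mu$ to $\nu$ is $T(x)=x+u(x)$. For functions on $\R^N$, the
norm $\|\cdot\|_q$ and the expectation $\E$ refer to $\mu$. We call the pair \emph{regular}
if both densities are smooth and positive. In that case $H=\nabla u$ is symmetric,
$\Id+H$ is positive definite, and we set
\[
Q=H^2(2\,\Id+H)^{-1},\qquad q_j=\E Q_{jj}.
\]
For $y>-1$ and $z=y^2/(2+y)$, we have $z\le2\{y-\log(1+y)\}$ and $|y|\le z+\sqrt{2z}$.
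Applying these to the eigenvalues of $H$, and writing $|H|=(H^2)^{1/2}$, we get
\begin{equation}\label{eq:matrix}
\tr Q\le2\{\tr H-\log\det(\Id+H)\},\quad
|H|_{jj}\le Q_{jj}+\sqrt{2Q_{jj}},\quad
\|H\|_{\HS}\le1+2\tr Q .
\end{equation}

\begin{lem}\label{lem:map}
We have $\|u\|_6\le CD$. If the pair is regular, then also $\sum_jq_j\le2D$.
\end{lem}

\begin{proof}
Suppose first that the pair is regular. The change of variables formula, the bound
$\nu\le e^D\mu$, and convexity of $V$ give
\[
\log\det(\Id+H)\ge V(T)-V-D\ge\nabla V\cdot u-D .
\]
Hence $\frac12\tr Q\le\operatorname{div}u-\nabla V\cdot u+D$ by \eqref{eq:matrix}. For
$k\in\{0,5\}$, multiply this by $|u|^k\chi(x/R)$, where $\chi$ is a smooth cutoff, and
integrate by parts against $\mu$. All moments of $u$ are finite, so the term containing
$\nabla\chi$ vanishes as $R\to\infty$. Since $H\ge-\Id$, we have
$-u\cdot\nabla|u|^k\le k|u|^k$. Therefore
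\[
\E[|u|^k\tr Q]\le2(D+k)\,\E|u|^k .
\]
The case $k=0$ is the second assertion. By \eqref{eq:matrix},
$\E[|u|^k\|H\|_{\HS}]\le CD\,\E|u|^k$ for both values of $k$.

Apply (F1) to $\theta\cdot u$ and average over a standard normal vector $\theta$. This
gives $\E|u-\E u|\le C\,\E\|H\|_{\HS}\le CD$. The vector $\E u$ is the difference of the
means of $\nu$ and $\mu$. Borell's lemma, Jensen's inequality and $\nu\le e^D\mu$ give
$|\E u|\le CD$. Thus $\E|u|\le CD$. Now (F1), applied to $|u|^6$, gives
\[
\E|u|^6\le(2\E|u|)^6+CD\,\E|u|^5,
\]
and so $\|u\|_6\le CD$.

For a general pair, convolve both measures with $N(0,\tau\Id)$, $\tau\le1$. The new pair is
regular, and the larger covariance affects only the constant. Let $\tau\to0$, and use
stability of the optimal coupling and Fatou's lemma.
\end{proof}

From now on the pair is regular and, after a translation, $\mu$ has mean zero. Let
\[
\Omega=\{(x,\ell)\in\R^N\times\R:\ell>V(x)\},\qquad
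\bar\mu=e^{-\ell}1_\Omega\,dx\,d\ell .
\]
The set $\Omega$ is open and convex, and the $x$-marginal of $\bar\mu$ is $\mu$. Fix a
coordinate $j$. The point $\zeta=(x_{-j},\ell)$ ranges over a convex projection $\Omega_j$
of $\Omega$. The \emph{chord} $K(\zeta)=\{x_j:(x,\ell)\in\Omega\}$ is a bounded interval,
and its length $s_j(\zeta)$ is concave on $\Omega_j$. Put
\[
\alpha_j=\int_{\Omega_j}e^{-\ell}d\zeta<\infty,\qquad
\pi_j=\alpha_j^{-1}e^{-\ell}1_{\Omega_j}d\zeta,\qquad b_j=2\alpha_js_j .
\]
Then $\pi_j$ is a log-concave probability measure. Under $\bar\mu$, the law of $\zeta$ is
$(b_j/2)\pi_j$, and given $\zeta$ the coordinate $x_j$ is uniform on $K(\zeta)$. We drop the
subscript from $s_j,\alpha_j,\pi_j,b_j$ when $j$ is fixed.

\begin{lem}\label{lem:chord}
For all $t>0$, $\pi(b\le t)\le t$. Moreover,
$\alpha\le2\exp\{1-h(x_j\mid x_{-j})\}$, where the entropy is taken under $\mu$.
\end{lem}

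\begin{proof}
The function $G(t)=\pi(b>t)$ is nonincreasing, and it is log-concave by Pr\'ekopa's
theorem. Also $G(0)=1$ and $\int_0^\infty G=\E_\pi b=2$. Let $0<t\le1$. Then $G(t)>0$, and
we write $G(t)=e^{-at}$. If $a>0$, log-concavity gives $G(v)\le e^{-av}$ for $v\ge t$, so
$2\le t+1/a$. Thus $a\le1$ and $1-G(t)\le t$.

The function $G$ has the same integral as $e^{-t/2}$ and crosses it at most once, from
above. Hence $\E_\pi b^2=2\int_0^\infty tG(t)\,dt\le8$, that is,
$\E_{\bar\mu}s\le2/\alpha$. Let $w$ be the conditional density of $x_j$ given $x_{-j}$. It
is log-concave, so $h(w)\le1-\log\max w$. By the Cauchy--Schwarz inequality,
\[
\E_{\bar\mu}[s\mid x_{-j}]=\int_0^{\max w}|\{w>v\}|^2\,dv\ge\frac1{\max w}.
\]
Jensen's inequality now gives $h(x_j\mid x_{-j})\le1+\log(2/\alpha)$.
\end{proof}

The next lemma compares marginals without differentiating a test function.

\begin{lem}\label{lem:fiber}
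Let $\mathcal B$ be a set of $d$ coordinates, and let $\bar u_j$ be the average of $|u_j|$
over the chord in direction $j$. The marginals on $\mathcal B$ satisfy
\[
\|\nu_{\mathcal B}-\mu_{\mathcal B}\|_{\TV}\le\sum_{j\in\mathcal B}
\Big\{(2d+1)\big(q_j+\sqrt{2q_j}\big)
+\E_{\bar\mu}\min\big(1,\,2d\,\bar u_j/s_j\big)\Big\}.
\]
\end{lem}

\begin{proof}
Fix the coordinates outside $\mathcal B$, and let $w$ be the conditional density of
$y=x_{\mathcal B}$. The map $y\mapsto T_{\mathcal B}$ has positive definite derivative
$\Id+H_{\mathcal{BB}}$, so it is injective. The distance between $w$ and its image under
this map is therefore
\[
1-\int\min\{w(y),\ w(T_{\mathcal B})\det(\Id+H_{\mathcal{BB}})\}\,dy .
\]
Average over the other coordinates. Using convexity of total variation and
$(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, we get
\begin{equation}\label{eq:split}
\|\nu_{\mathcal B}-\mu_{\mathcal B}\|_{\TV}\le
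\E\big(1-\det(\Id+H_{\mathcal{BB}})\big)_+
+\E\big(1-e^{V(x)-V(x+u_{\mathcal B})}\big)_+ ,
\end{equation}
where $u_{\mathcal B}=\sum_{j\in\mathcal B}u_je_j$. The negative part $H^-$ of $H$ satisfies
$0\le H^-\le\Id$ and $H\ge-H^-$. Hence
\[
\det(\Id+H_{\mathcal{BB}})\ge\det(\Id-H^-_{\mathcal{BB}})
\ge1-\sum_{j\in\mathcal B}|H|_{jj}.
\]

By convexity, $V(x+u_{\mathcal B})\le\max_{j\in\mathcal B}V(x+d\,u_je_j)$. Under $\bar\mu$,
the variable $\ell-V(x)$ is standard exponential given $x$. So the last term of
\eqref{eq:split} is at most
\[
\sum_{j\in\mathcal B}\bar\mu\{(x,\ell):(x+d\,u_je_j,\ell)\notin\Omega\}.
\]
On a chord $K$ in direction $j$, the fraction of points that leave $\Omega$ is at most
$\min(1,\,2d\sup_K|u_j|/s_j)$. Also $\sup_K|u_j|\le\bar u_j+\int_K|H_{jj}|\,dx_j$. The $j$th
probability is thus at most
$\E_{\bar\mu}\min(1,2d\,\bar u_j/s_j)+2d\,\E|H_{jj}|$. We conclude from
$|H_{jj}|\le|H|_{jj}$ and \eqref{eq:matrix}.
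\end{proof}

It remains to bound $\E_{\bar\mu}[|u_j|/b_j]$. The function $1/b_j$ need not be square
integrable, so short chords require a separate argument.

\begin{lem}\label{lem:hardy}
For $0<\eta\le1/2$,
\begin{align*}
\E_{\bar\mu}[\,|u_j|/b;\ b\ge\eta\,]&\le\|u_j\|_2\sqrt{\log(e/\eta)},\\
\E_{\bar\mu}[\,|u_j|/b;\ b<\eta\,]&\le4\|u_j\|_2+C\eta^{1/24}\sqrt{Dq_j}.
\end{align*}
\end{lem}

\begin{proof}
By Lemma \ref{lem:chord}, $b$ under $\pi$ stochastically dominates a uniform variable on
$(0,1)$. Hence
\[
\E_{\bar\mu}[b^{-2};b\ge\eta]\le\tfrac12\E_\pi\min(b^{-1},\eta^{-1})\le\log(e/\eta),
\]
and the first inequality follows from the Cauchy--Schwarz inequality. In the same way,
\begin{equation}\label{eq:neg}
\E_{\bar\mu}b^{-3/2}\le1,\qquad \E_\pi[b^{-3/4};b<\eta]\le4\eta^{1/4}.
\end{equation}

\emph{Step 1: moving short chords onto long ones.} Let $\pi'$ be $\pi$ conditioned on
$\{b\ge1/2\}$, so that $\pi'\le2\pi$. Let $\zeta_0\sim\pi$, and let $\zeta_1\sim\pi'$ be its
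image under the Brenier map, computed in affine coordinates that make $\pi$ isotropic. By
(F4), the law of $\zeta_t=(1-t)\zeta_0+t\zeta_1$ is at most $2\pi$.

Take an independent uniform variable $U$ on $(0,1)$. For $i=0,1$, let $A_i\in\R^N$ have the
same $x_{-j}$ as $\zeta_i$, and let its $j$th coordinate be the point of $K(\zeta_i)$ at
fraction $U$ from the lower end. Put
\[
\xi=A_1-A_0,\qquad A_t=A_0+t\xi,\qquad \beta(t)=(1-t)b(\zeta_0)+tb(\zeta_1).
\]
Since $\Omega$ is convex, given $\zeta_0$ the $j$th coordinate of $A_t$ is uniform on a
subinterval of $K(\zeta_t)$ of length $\beta(t)/(2\alpha)$. For every $g\ge0$ on $\R^N$ we
then have
\begin{equation}\label{eq:laws}
\E g(A_0)=2\E_{\bar\mu}[g/b]\le2\|g\|_3,\qquad
\E g(A_1)\le8\|g\|_1,\qquad
\E[\beta(t)g(A_t)]\le4\|g\|_1 .
\end{equation}
The first bound is H\"older's inequality with \eqref{eq:neg}. The second holds because
$\pi'\le8\,(b/2)\pi$. For the third, write $\bar g(\zeta)$ for the average of $g$ over
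$K(\zeta)$. The left side is at most
$\E[b(\zeta_t)\bar g(\zeta_t)]\le2\E_\pi[b\bar g]=4\|g\|_1$.

\emph{Step 2: the length of the segments.} By \eqref{eq:laws} and Borell's lemma, every
unit linear form in $A_0$ or $A_1$ has $L^6$ norm at most $C$. This bounds $\xi_j$ in
$L^6$. It also shows that the covariance matrix of $x_{-j}$ under $\pi$ is at most $C\,\Id$.
Lemma \ref{lem:map}, applied to $\pi$ and $\pi'$ in isotropic coordinates with $D=1$, then
bounds $|\xi_{-j}|$ in $L^6$. Thus $(\E|\xi|^6)^{1/6}\le C$. By \eqref{eq:laws} and Lemma
\ref{lem:map}, $(\E|u(A_i)|^2)^{1/2}\le CD$ for $i=0,1$. The nonnegative variable
\[
\Gamma=\int_0^1\xi^{T}(2\,\Id+H(A_t))\,\xi\,dt
=2|\xi|^2+\xi\cdot\{u(A_1)-u(A_0)\}
\]
therefore satisfies $(\E\Gamma^{3/2})^{2/3}\le CD$, by H\"older's inequality.

\emph{Step 3: the change of $u_j$ along a segment.} The definition of $Q$ gives
$|e_j^TH\xi|^2\le Q_{jj}\;\xi^T(2\,\Id+H)\xi$. On the event
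$\mathcal E=\{b(\zeta_0)<\eta\}$ we have $b(\zeta_1)\ge\frac12>b(\zeta_0)$, and so
\[
\beta(t)\ge\max\{b(\zeta_0),t/2\}\ge\tfrac12\,t^{3/4}\,b(\zeta_0)^{1/4}.
\]
On this event, the Cauchy--Schwarz inequality in $t$ gives
\[
|u_j(A_1)-u_j(A_0)|^2\le
\Big(\int_0^1t^{-3/4}\beta(t)\,Q_{jj}(A_t)\,dt\Big)\cdot2\,b(\zeta_0)^{-1/4}\,\Gamma .
\]
The first factor has mean at most $16q_j$, by \eqref{eq:laws}. By H\"older's inequality,
\eqref{eq:neg} and Step 2, $\E[b(\zeta_0)^{-1/4}\Gamma;\mathcal E]\le C\eta^{1/12}D$. Hence
\[
\E_{\bar\mu}[\,|u_j|/b;\ b<\eta\,]=\tfrac12\E[\,|u_j(A_0)|;\mathcal E\,]
\le\tfrac12\E|u_j(A_1)|+C\eta^{1/24}\sqrt{Dq_j}.
\]
Finally, $\frac12\E|u_j(A_1)|\le4\|u_j\|_2$ by \eqref{eq:laws}.
\end{proof}

\subsection{Proof of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Apply Lemma \ref{lem:select} to $J=\{r:\|\nu_r-\mu_r\|_{\TV}\ge\delta\}$. Let $S$ be one of
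the resulting sets, and write $W_S=W_2(\mu_S,\nu_S)$ for the distance between the marginals
on $S$. We will show that
\begin{equation}\label{eq:oneclass}
\delta^2|S|\le C_d\min\big\{D^2,\ D+W_S^2\log(eD),\ D+W_S^2\log(e/\delta)\big\}.
\end{equation}
There are at most $C_d\lambda$ sets, and their sizes sum to at least $N(\delta)/2$. They
are disjoint, so $\sum_SW_S^2\le W_2^2(\mu,\nu)$. Summing \eqref{eq:oneclass} over $S$ thus
proves the theorem.

Convolve $\mu_S$ and $\nu_S$ with $N(0,\tau\Id)$, where $\tau\le1/2$. The new pair is
regular, the domination is preserved, and the covariance matrix is at most $2\,\Id$. The
distance $W_2$ does not increase. The conditional entropies in Lemma \ref{lem:select} do
not decrease, as one sees by conditioning also on the added noise. So
$\alpha_j\le e^{Cd}$ for every coordinate, by Lemma \ref{lem:chord}. Let $\delta_r$ be the
total variation distance between the new marginals on the $r$th group $\mathcal B_r$. By
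lower semicontinuity, $\delta_r\ge\delta/2$ for all $r\in S$ once $\tau$ is small.

We combine Lemmas \ref{lem:fiber} and \ref{lem:hardy}, using $1/s_j=2\alpha_j/b_j$. Since
$\delta_r\le1$, the terms $q_j$ can be absorbed into $\sqrt{q_j}$. For $0<\eta\le1/2$ we
obtain
\[
\delta_r\le C_d\sum_{j\in\mathcal B_r}
\Big\{\sqrt{q_j}+\|u_j\|_2\sqrt{\log(e/\eta)}+\eta^{1/24}\sqrt{Dq_j}\Big\}.
\]
Square and sum over $r\in S$. By Lemma \ref{lem:map}, $\sum_jq_j\le2D$ and
$\|u\|_2\le\min(W_S,CD)$. Therefore
\[
\delta^2|S|\le C_d\big\{D+\min(W_S^2,D^2)\log(e/\eta)+\eta^{1/12}D^2\big\}.
\]
The choices $\eta=\frac12$ and $\eta=\frac12D^{-12}$ give the first two bounds in
\eqref{eq:oneclass}.

For the third, bound the minimum in Lemma \ref{lem:fiber} by one on $\{b_j<\eta\}$. By
Lemma \ref{lem:chord} this event has $\bar\mu$-probability at most $\eta^2/2$. Hence
\[
\delta_r\le C_d\sum_{j\in\mathcal B_r}
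\Big\{\sqrt{q_j}+\|u_j\|_2\sqrt{\log(e/\eta)}\Big\}+d\eta^2 .
\]
Take $\eta=\delta/(2d)$, so that $d\eta^2\le\delta/4$. Subtract this term, square, and sum
over $r\in S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hoeff}]
Suppose first that $X=Z$. We may assume that $\P(F\ge t)>0$, and so $a=t/\sqrt m\le1$. Let
$\nu$ be $\mu$ conditioned on $\{F\ge t\}$, and put $D=\max\{1,-\log\P(F\ge t)\}$. Then
$\nu\le e^D\mu$ and $\P(F\ge t)\le e^{1-D}$. Taking the mean of $F$ under $\nu$ gives
\begin{equation}\label{eq:layer}
t\sqrt m\le\sum_{r\in J}\|\nu_r-\mu_r\|_{\TV}
\le\int_0^1\min\{m,N(\delta)\}\,d\delta .
\end{equation}
If $N(\delta)\le L/\delta^2$ for all $\delta$, the integral is at most $2\sqrt{mL}$, so
$t^2\le4L$. By \eqref{eq:count1}, this yields $D\ge c_d\,t/\sqrt\lambda$.

Under (C4) we have $W_2^2(\mu,\nu)\le2\sigma^2D$ and $\lambda\le\sigma^2$. Then
\eqref{eq:count2} gives $t^2\le C_d\sigma^2D\log(eD)$, and hence
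\[
D\ge\frac{c_d\,t^2}{\sigma^2\log(e+t/\sigma)} .
\]
Alternatively, split the integral in \eqref{eq:layer} at $a/2$ and use the factor
$\log(e/\delta)$ in \eqref{eq:count2}. This gives
$ma\le ma/2+C_d\sigma^2D\,a^{-1}\log(2e/a)$, and hence
\[
D\ge\frac{c_d\,t^2}{\sigma^2\log(e+\sqrt m/t)} .
\]
The same bounds hold for the lower tail, on replacing $f_r$ by $1-f_r$.

For general $X$, apply the above to the functions $\E[f_r(X_r)\mid Z_r]$. Hoeffding's
inequality, conditionally on $Z$, gives
$\P(|F-\E[F\mid Z]|\ge t/2)\le2e^{-t^2/2}$. Since $\lambda,\sigma\ge1$, both assertions
follow with some universal factor in place of $2$. A probability is at most one, so that
factor can be replaced by $2$ after decreasing $c_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Let $J=\{r:\beta_r\ge\delta\}$ have $m\ge1$ elements. We may assume $0<I<\infty$. For
$r\in J$, choose a measurable set $E_r$ with
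$\P_{X_rY}(E_r)-(\P_{X_r}\otimes\P_Y)(E_r)=\beta_r$, and put
\[
F(x,y)=m^{-1/2}\sum_{r\in J}\big\{1_{E_r}(x_r,y)-\P((X_r,y)\in E_r)\big\}.
\]
Then $\E F(X,Y)\ge\delta\sqrt m$. Let $\E_0$ denote expectation under $\P_X\otimes\P_Y$.
The variational formula for relative entropy gives, for every $\theta>0$,
\begin{equation}\label{eq:dv}
\delta\sqrt m\le\theta^{-1}\{I+\log\E_0e^{\theta F}\}.
\end{equation}
For each fixed $y$, the variable $F(X,y)$ is centered and Theorem \ref{thm:hoeff} applies
to it. By \eqref{eq:exp}, $\log\E_0e^{\theta F}\le C_d\lambda\theta^2$ for
$\theta\le c_d/\sqrt\lambda$. Taking $\theta=c_d\min(1,\sqrt I)/\sqrt\lambda$ in
\eqref{eq:dv} gives $\delta\sqrt m\le C_d\sqrt\lambda\,(\sqrt I+I)$. This proves the first
assertion, and also the second when $I\le1$.

Suppose that (C4) holds and $I>1$. For $v\ge1$, inequality \eqref{eq:gauss} shows that
$|F|/\sigma$ exceeds $t$ with probability at most $2e^{-2vt}$ once
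$t\ge C_d\,v\log(e+v)$. Integrating the tail gives
$\log\E_0e^{vF/\sigma}\le C_d\,v^2\log(e+v)$. Take $\theta=v/\sigma$ in \eqref{eq:dv}, with
$v=\max\{1,\sqrt{I/\log(e+I)}\}$. Then $\delta\sqrt m\le C_d\,\sigma\sqrt{I\log(e+I)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kcca}]
Centered feature vectors have norm at most $2\sqrt B$. By Hoeffding's inequality in Hilbert
space (Pinelis, 1994), each empirical covariance or cross-covariance operator is within $t$
of its population version, in operator norm, with probability at least
$1-4\exp(-cnt^2/B^2)$. Apply this to the at most $3p$ operators involved, with
$t=\tau\epsilon$ and $\tau=\delta/8$. On the resulting event, each expression in braces in
\eqref{eq:rho} changes by a relative amount at most $\tau$, and the numerator changes by at
most $\tau$ times the denominator. Since $\rho_r\le1$, it follows that
$|\hat\rho_r-\rho_r|\le4\tau=\delta/2$ for all $r$. Hence
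\[
\{r:\rho_r\ge2\delta\}\subseteq\hat{\mathcal M}\subseteq J:=\{r:\rho_r\ge\delta/2\}.
\]
The first inclusion is the sure screening property. It remains to bound $m=|J|$.

For $r\in J$, choose $f_r$ and $g_r$ in the unit balls of their spaces with
$\Cov(f_r(X_r),g_r(Y))\ge\epsilon\delta/4$. By (C1), $|f_r|\le\sqrt B$ and
$|g_r|\le\sqrt B$. The covariance is therefore at most $2B\beta_r$, so
$\beta_r\ge\epsilon\delta/(8B)$. Theorem \ref{thm:info} now gives the bounds for response
kernels that depend on $r$.

If the response kernel is common to all $r$, let
$\Psi=\sum_{r\in J}\{f_r(X_r)-\E f_r(X_r)\}\,g_r\in\mathcal H_Y$. Then
\[
m\epsilon\delta/4\le\E\langle\Psi,k_y(\cdot,Y)\rangle\le(B\,\E\|\Psi\|^2)^{1/2}.
\]
Grothendieck's inequality for positive semidefinite matrices (Rietz, 1974), followed by
\eqref{eq:exp}, gives
\[
\E\|\Psi\|^2=\sum_{r,r'\in J}\Cov(f_r(X_r),f_{r'}(X_{r'}))\,\langle g_r,g_{r'}\rangle
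\le\frac\pi2\max_{\pm}\Var\Big(\sum_{r\in J}\pm f_r(X_r)\Big)\le C_d\lambda Bm .
\]
Therefore $m\le C_d\lambda B^2/(\epsilon\delta)^2$.
\end{proof}

\section*{References}
\begin{enumerate}\small
\item L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in
the Space of Probability Measures}, 2nd edition. Birkh\"auser, 2008.
\item F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler
under log-concavity. arXiv:2410.00858, 2024.
\item K. Balasubramanian, B. Sriperumbudur and G. Lebanon. Ultrahigh dimensional feature
screening via RKHS embeddings. \emph{AISTATS}, 2013.
\item W. Bednorz, R. Martynek and R. Meller. Sudakov minoration for unconditional
log-concave vectors. arXiv:2609.31782, 2026.
\item P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\item S. G. Bobkov and F. G\"otze. Concentration of empirical distribution functions with
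applications to non-i.i.d.\ models. \emph{Bernoulli}, 16:1385--1414, 2010.
\item J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications
to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57, 1987.
\item P. Br\"and\'en. Hyperbolic polynomials and the Kadison--Singer problem.
arXiv:1809.03255, 2018.
\item E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation
to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.
\item D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative
forms, and applications. \emph{Canad. J. Math.}, 69, 2017.
\item D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between
unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 39, 2019.
\item J. Fan, Y. Feng and R. Song. Nonparametric independence screening in sparse
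ultra-high-dimensional additive models. \emph{J. Amer. Statist. Assoc.}, 106, 2011.
\item J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature
space. \emph{J. R. Stat. Soc. B}, 70, 2008.
\item A. Figalli, F. Maggi and A. Pratelli. A mass transportation approach to quantitative
isoperimetric inequalities. \emph{Invent. Math.}, 182, 2010.
\item K. Fukumizu, F. R. Bach and A. Gretton. Statistical consistency of kernel canonical
correlation analysis. \emph{J. Mach. Learn. Res.}, 8, 2007.
\item Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with
applications to additive models. \emph{Stochastic Process. Appl.}, 150, 2022.
\item W. Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58, 1963.
\item B. Klartag. Concentration of measures supported on the cube. \emph{Israel J. Math.},
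203, 2014.
\item B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using
Guan's bound. \emph{Geom. Funct. Anal.}, 35, 2025.
\item R. Li, W. Zhong and L. Zhu. Feature screening via distance correlation learning.
\emph{J. Amer. Statist. Assoc.}, 107, 2012.
\item T. Liu, K.-Y. Lee and H. Zhao. Ultrahigh dimensional feature selection via kernel
canonical correlation analysis. arXiv:1604.07354, 2016.
\item A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed
characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 2015.
\item E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration.
\emph{Invent. Math.}, 177, 2009.
\item OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave
measures. Preprint, \texttt{github.com/openai/math}, 2026.
\item F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with
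the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\item I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22, 1994.
\item R. E. Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.}, 19, 1974.
\item C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{enumerate}

\end{document}
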